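# A lower bound on the batch size for smooth ill-conditioned stochastic convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaidya's method with minibatching minimizes a convex function of $n$ variables on a ball of radius $R$ to accuracy $\varepsilon$ in $\widetilde O(n)$ iterations with batch size $\widetilde O(\sigma^2R^2/\varepsilon^2)$, where $\sigma$ is the noise level. Gladin, Gasnikov and Ermakova asked whether the batch can be made $n$ times smaller. We consider all randomized methods that request fresh stochastic gradients at one point per iteration. For large $n$ and $n\operatorname{polylog}n$ iterations, we prove that the batch can be reduced by at most a polylogarithmic factor. This holds even for additive Gaussian noise and smooth strongly convex objectives with condition number $n^{O(\log n)}$. For condition number $n^a$, with $a$ a large constant, the possible saving is at most $n^{O(1/a)}$. It also follows that $\widetilde O(n+\sigma^2R^2/\varepsilon^2)$ stochastic gradients do not suffice in general, which answers a question of Marsden, O'Carroll, Sidford and Zhang. The main tool is a smoothing of the maximum function whose gradient, taken to polynomial precision, reveals few bits about a hidden Gaussian parameter.

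Bibliography: 18 titles.

## 1. Introduction

We study the minimization of a convex function on a ball of radius $R$ in $\mathbb R^n$, to accuracy $\varepsilon$, from stochastic gradients with noise level $\sigma$. Put $s=\sigma R/\varepsilon$ and suppose $s\ge1$. The symbols $\widetilde O$ and $\widetilde\Omega$ suppress polylogarithmic factors.

At each iteration a method selects one point and receives a batch of stochastic gradients there. Every method needs $\Omega(s^2)$ of them in total [1]. With batch size $\widetilde O(s^2)$, the ellipsoid method takes $\widetilde O(n^2)$ iterations [2], and Vaidya's method [3] takes $\widetilde O(n)$ iterations [4]. Up to logarithms, the smallest batch size compatible with $\widetilde O(n)$ iterations therefore lies between
$$s^2/n\qquad\text{and}\qquad s^2 .$$

Gladin, Gasnikov and Ermakova [4] asked whether the first value is attainable, and expected that it is not. Marsden, O'Carroll, Sidford and Zhang [5] showed that $\widetilde O(n+s^2)$ stochastic gradients suffice when the noise is isotropic. They asked whether bounded variance is enough [5, Open Problem 1]. We know of no published lower bound for this model that exceeds $n+s^2$ by more than logarithmic factors.

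The authors of [4] also recommend their method for smooth and strongly convex problems. Here there is more reason to hope for a small batch. If the gradient is $L$-Lipschitz and $LR^2/\varepsilon\le n^2$, the accelerated stochastic method [6] takes $O(n)$ iterations with batch size $O(1+s^2/n)$. We show that this saving disappears for ill-conditioned problems. When the condition number reaches $n^{O(\log n)}$ with a suitable constant, $n\operatorname{polylog}n$ iterations require batch size $\widetilde\Omega(s^2)$. The nonsmooth question of [4] is settled as a special case.

In our example $x=(y,z)$, and the objective penalizes the distance, in the maximum norm, from $z$ to a multiple of $Uy$. The matrix $U$ is hidden. To make progress, a method must come close to this subspace at many points with linearly independent $y$, and each such point costs order $n$ bits about $U$. The noise conceals $U$ in the $y$-part of the gradient. Without smoothing, the $z$-part shows only which coordinate is largest.

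The main difficulty is to keep this last property for a smooth function. The usual transfer of lower bounds by local smoothing [7] does not keep it. For example, the gradient of the Moreau envelope of the maximum is affine near a point where all coordinates are equal. A query there exposes the whole vector $Uy$, however small the smoothing parameter is. We instead smooth on a sequence of well-separated scales, using nested edgewise subdivisions of the simplex [8]. At each scale, one short message and the information already disclosed suffice to locate the gradient.

Several ingredients come from earlier work. A tube around a hidden linear map was used by Rajaraman and Han [9] for noisy function values; see [10] for a smooth version and [11] for other norms in that setting. The chain of hidden directions is due to Nemirovski [12], and we protect it with a variant of the wall function of Bubeck, Jiang, Lee, Li and Sidford [13]. Forcing robustly independent queries that certify knowledge of a random matrix follows [14]. Lower bounds through the information content of oracle replies appear in [15], [16].

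## 2. Description of the result

Consider the problem
$$\min_{\|x\|\le R}\ \{f(x)=\mathbb E_\xi f(x,\xi)\},\qquad f(x,\xi)=f(x)+\langle\xi,x\rangle. \tag{2.1}$$
Unmarked norms are Euclidean for vectors and spectral for matrices, and $\log$ is the natural logarithm. Let $\mathcal F(n,L,\mu,R,\sigma)$ be the class of problems (2.1) in which:

- $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient;
- $f$ attains its global minimum $f_*$ in the ball $\|x\|\le R$;
- $\xi$ is a centered Gaussian vector with $\mathbb E\exp(\|\xi\|^2/\sigma^2)\le\exp(1)$.

All these problems satisfy the assumptions of [4].

**Definition 1.** At iteration $t=1,\dots,N$, an *$(N,S)$-method* chooses a point $x_t\in\mathbb R^n$ and an integer $r_t\ge0$. It receives $r_t$ vectors $\nabla f(x_t)+\xi$, with fresh independent copies of $\xi$. It then outputs a point $x_{N+1}$. Its choices may be adaptive and randomized, subject to $\sum_t r_t\le S$ for every sequence of replies. The method *solves* a class if, on every problem of the class,
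$$\mathbb P\Big\{\min_{t\le N+1}f(x_t)-f_*\le\varepsilon\Big\}\ge\frac12 .$$

Thus the method is credited with its best point, as in [4]. It may also know the distribution of $\xi$.

Let $n$ be sufficiently large, let $q\ge2$ be an integer, let $A\ge1$, and assume
$$qA\le n^{2/11},\qquad \mu=\frac{144\,\varepsilon}{R^2},\qquad \frac L\mu\ge n^{42\log_q n}. \tag{2.2}$$
We prove (Theorem 2) that an $(N,S)$-method with $N\le An$ can solve $\mathcal F(n,L,\mu,R,\sigma)$ only if
$$S\ \ge\ \frac{c\,n}{(qA)^{11/2}\log^{12}n}\cdot\frac{\sigma^2R^2}{\varepsilon^2}, \tag{2.3}$$
where $c>0$ is an absolute constant. There are three consequences.

1. Take $q=2$ and $L/\mu=n^{42\log_2n}$. Every method with $n\operatorname{polylog}n$ iterations needs average batch size $S/N=\widetilde\Omega(s^2)$. On this class, Vaidya's method uses $O(n\log^2n)$ iterations and batch size $\widetilde O(s^2)$ [4, Theorem 2]. The bound is therefore tight up to logarithms.
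2. Let $L/\mu=n^a$ with a fixed $a>231$, and take $q=\lceil n^{42/a}\rceil$. With $n\operatorname{polylog}n$ iterations, the average batch size must be $\widetilde\Omega(n^{-231/a}s^2)$.
3. On the class of item 1, with any number of iterations, $\widetilde\Omega(ns^{4/13})$ stochastic gradients are necessary for $1\le s\le n^{13/22}$ (Corollary 1). For $s^2=n$ this is $\widetilde\Omega(n^{15/13})$, whereas $n+s^2=2n$.

Under (2.2) we have $s^2=144\sigma^2/(\mu\varepsilon)$, the usual statistical parameter of a strongly convex problem.

## 3. Smoothing of the maximum

We use the following standard fact [17]. Let $h$ be continuous and $\nu$-strongly convex on a compact convex set. Then $\ell\mapsto\max_\lambda\{\langle\lambda,\ell\rangle-h(\lambda)\}$ is convex and differentiable. Its gradient is the maximizer and is $1/\nu$-Lipschitz.

Fix integers $m,q\ge2$, $J\ge1$ and a number $\delta>0$ such that
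$$\theta:=16m^2q^{2J}\delta<1.$$
Let $\Delta_m\subset\mathbb R^m$ be the probability simplex, and put $\Lambda_j=\Delta_m\cap q^{-j}\mathbb Z^m$. A *segment* is a nonempty set $I\subseteq\{1,\dots,m\}$ of consecutive indices. We write $\lambda(I)=\sum_{i\in I}\lambda_i$.

Let $\chi_j$ be the piecewise linear interpolation of $t^2$ on the grid $q^{-j}\mathbb Z$. Put $\psi_j(\lambda)=\sum_I\chi_j(\lambda(I))$, where the sum is over all segments. On $\Delta_m$, the function $\psi_j$ is convex, takes values in $[0,m^2]$, and is $m^2$-Lipschitz in $\|\cdot\|_1$. Define
$$\phi(\ell)=\max_{\lambda\in\Delta_m}\Big\{\langle\lambda,\ell\rangle-\sum_{j=1}^J\delta^j\psi_j(\lambda)-\frac{\delta^{J+1}}2\|\lambda\|^2\Big\}. \tag{3.1}$$
Then $\phi$ is convex, its gradient takes values in $\Delta_m$ and is $\delta^{-J-1}$-Lipschitz, and
$$0\le\max_i\ell_i-\phi(\ell)\le2m^2\delta. \tag{3.2}$$

**Definition 2.** A *$j$-cell* is a nonempty set
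$$\{\lambda\in\Delta_m:\ a_I\le\lambda(I)\le b_I\ \text{for all segments }I\},$$
where $a_I,b_I\in q^{-j}\mathbb Z$ and $b_I-a_I\le q^{-j}$. For $\lambda\in\Delta_m$ and $\tau\in[0,1)$, let $\lambda^\tau$ be the vector with partial sums
$$\lambda^\tau_1+\dots+\lambda^\tau_i=q^{-j}\big\lfloor q^j(\lambda_1+\dots+\lambda_i)+\tau\big\rfloor,\qquad 0\le i\le m.$$
The vectors $\lambda^\tau$ are the *$j$-roundings* of $\lambda$.

The next lemma records known properties of the edgewise subdivision [8] in the form we need.

**Lemma 1.** *(a) The $j$-roundings of $\lambda$ lie in $\Lambda_j$, and $\lambda$ is a convex combination of all of them with positive weights. The functions $\psi_1,\dots,\psi_j$ are affine on their convex hull. If $\lambda$ lies in an $i$-cell with $i\le j$, then so do its $j$-roundings.*

*(b) A $j$-cell contains at most $m^q$ points of $\Lambda_{j+1}$.*

*Proof.* (a) The partial sums of $\lambda^\tau$ are nondecreasing from $0$ to $1$, so $\lambda^\tau\in\Lambda_j$. The map $\tau\mapsto\lambda^\tau$ is a right-continuous step function with integral $\lambda$. This gives the convex combination.

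Since $\lfloor a\rfloor-\lfloor b\rfloor\in\{\lfloor a-b\rfloor,\lceil a-b\rceil\}$, the number $\lambda^\tau(I)$ is $\lambda(I)$ rounded up or down to $q^{-j}\mathbb Z$. This grid contains all the coarser grids, and the remaining claims follow.

(b) Let $\lambda\ne\lambda'$ be points of $\Lambda_j$ in one $j$-cell. The partial sums of $q^j(\lambda-\lambda')$ are integers, the last one is zero, and any two differ by at most $1$. So they all lie in $\{0,1\}$ or all lie in $\{0,-1\}$, and their total is not divisible by $m$. Hence the total of the partial sums of $q^j\lambda$, taken modulo $m$, distinguishes the points of $\Lambda_j$ in the cell. There are at most $m$ such points.

If $\lambda\in\Lambda_{j+1}$, its $j$-rounding is constant on each interval $\tau\in[i/q,(i+1)/q)$. By (a), every point of $\Lambda_{j+1}$ in the cell is therefore an average of $q$ of these at most $m$ points. $\square$

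A *truncated Gaussian* distribution is a nondegenerate Gaussian distribution conditioned on a convex set of positive volume.

**Theorem 1.** *Let $U$ be truncated Gaussian on a convex set $\Omega\subseteq\mathbb R^k$, and let $\ell:\mathbb R^k\to\mathbb R^m$ be affine. There is a map $\iota:\Omega\to\{1,\dots,m^q\}^{J+1}$ with convex level sets and the following property. The message $\iota(U)$ determines the index of a largest coordinate of $\ell(U)$, and also a vector $\hat\lambda\in\Delta_m$ such that*
$$\mathbb P\big\{\|\hat\lambda-\nabla\phi(\ell(U))\|_\infty>q^{-J}\big\}\le(J+1)k\theta .$$

The encoding and decoding depend on $\ell$ and on the distribution of $U$. The function $\phi$ does not. Since the level sets are convex, $U$ remains truncated Gaussian given the message, so the theorem can be applied repeatedly.

*Proof.* Put
$$G_j(\lambda,u)=\langle\lambda,\ell(u)\rangle-\sum_{i=1}^j\delta^i\psi_i(\lambda).$$

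*Step 1: the message.* Set $C_{-1}=\Delta_m$. For $j=0,\dots,J$, let $\lambda^{(j)}$ maximize $G_j(\cdot,U)$ over $C_{j-1}\cap\Lambda_j$, with ties broken by a fixed order. The $j$th entry of the message is the position of $\lambda^{(j)}$ in this set.

Let $\Omega_j$ be the set of $u\in\Omega$ that produce the same $\lambda^{(0)},\dots,\lambda^{(j)}$. It is cut out of $\Omega$ by strict and nonstrict linear inequalities, so it is convex. With probability one it has positive volume. In the opposite case we complete the message with ones and take a fixed $\hat\lambda$.

Let $u_j$ maximize the Gaussian density over the closure $\overline\Omega_j$. Define
$$T_j=\Big\{\lambda\in C_{j-1}\cap\Lambda_j:\ G_j(\lambda^{(j)},u_j)-G_j(\lambda,u_j)\le\tfrac12\delta^jq^{-2j}\Big\},$$
$$C_j=\Big\{\lambda\in\Delta_m:\ \min_{\lambda'\in T_j}\lambda'(I)\le\lambda(I)\le\max_{\lambda'\in T_j}\lambda'(I)\ \text{for all }I\Big\}.$$
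Both sets contain $\lambda^{(j)}$ and are determined by the entries $0,\dots,j$ of the message. The vertex $\lambda^{(0)}$ marks a largest coordinate of $\ell(U)$. We set $\hat\lambda=\lambda^{(J)}$.

*Step 2: $C_j$ is a $j$-cell.* This is clear for $j=0$, so let $j\ge1$. Since $u_j\in\overline\Omega_j$, the point $\lambda^{(j)}$ maximizes $G_j(\cdot,u_j)$ over $C_{j-1}\cap\Lambda_j$. By Lemma 1(a), it maximizes this function over all of $C_{j-1}$.

Suppose $\lambda,\lambda'\in T_j$, and the numbers $t=\lambda(I)$ and $t'=\lambda'(I)$ differ by at least $2q^{-j}$. We have $\chi_j(a)\le a^2+q^{-2j}/4$ for all $a$, and $\chi_j(a)=a^2$ on the grid. Hence
$$\frac{\chi_j(t)+\chi_j(t')}2-\chi_j\Big(\frac{t+t'}2\Big)\ge\frac{(t-t')^2-q^{-2j}}4\ge\frac34q^{-2j}.$$
All other terms of $G_j$ are concave in $\lambda$. So the value of $G_j(\cdot,u_j)$ at $(\lambda+\lambda')/2\in C_{j-1}$ exceeds its value at $\lambda^{(j)}$ by at least $\frac14\delta^jq^{-2j}$, a contradiction.

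Thus $C_j$ is a $j$-cell. By Lemma 1(b), each entry of the message has at most $m^q$ possible values.

*Step 3: $U$ is rarely close to the boundary of $\Omega_j$.* Condition on $\Omega_j$, and let $\varrho$ be the conditional density on $\overline\Omega_j$. By log-concavity and the choice of $u_j$,
$$\varrho(\theta u_j+(1-\theta)u)\ge\varrho(u)\qquad\text{for }u\in\overline\Omega_j.$$
A change of variables shows that the event
$$U\in\theta u_j+(1-\theta)\overline\Omega_j \tag{3.3}$$
has probability at least $(1-\theta)^k\ge1-k\theta$. So (3.3) holds for all $j$ with probability at least $1-(J+1)k\theta$.

*Step 4: the gradient stays in the cells.* Assume (3.3) for all $j$, and put $\lambda^*=\nabla\phi(\ell(U))$. We show that $\lambda^*\in C_{j-1}$ implies $\lambda^*\in C_j$.

The terms of (3.1) omitted from $G_j$ have total Lipschitz constant at most $2m^2\delta^{j+1}$ in $\|\cdot\|_1$. By the optimality of $\lambda^*$,
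$$G_j(\lambda',U)-G_j(\lambda^*,U)\le2m^2\delta^{j+1}\|\lambda'-\lambda^*\|_1\qquad\text{for }\lambda'\in\Delta_m. \tag{3.4}$$

Let $\lambda$ be a $j$-rounding of $\lambda^*$. By Lemma 1(a), $\lambda\in C_{j-1}\cap\Lambda_j$. For small $t>0$, the point $\lambda^*+t(\lambda^*-\lambda)$ lies in the convex hull of the roundings, where $G_j(\cdot,U)$ is affine. Applying (3.4) to this point and dividing by $t$ gives
$$G_j(\lambda^*,U)-G_j(\lambda,U)\le4m^2\delta^{j+1}.$$
Adding (3.4) for $\lambda'=\lambda^{(j)}$, we obtain
$$G_j(\lambda^{(j)},U)-G_j(\lambda,U)\le8m^2\delta^{j+1}.$$

The function $u\mapsto G_j(\lambda^{(j)},u)-G_j(\lambda,u)$ is affine and nonnegative on $\overline\Omega_j$. By (3.3), its value at $U$ is at least $\theta$ times its value at $u_j$. Its value at $u_j$ is therefore at most
$$8m^2\delta^{j+1}/\theta\le\tfrac12\delta^jq^{-2j}.$$
So every $j$-rounding of $\lambda^*$ lies in $T_j$, and $\lambda^*\in C_j$.

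By induction, $\lambda^*$ and $\hat\lambda$ lie in the same $J$-cell. Single indices are segments, so $\|\hat\lambda-\lambda^*\|_\infty\le q^{-J}$. $\square$

## 4. The hard problem

From now on we assume (2.2) and $N\le An$, and take $n$ sufficiently large. All constants in $O(\cdot)$ are absolute. Every $o(1)$ tends to zero as $n\to\infty$, uniformly in the other parameters and in the method.

Set
$$K=\lceil24qA\log^2n\rceil,\quad \beta=(12K^{5/2})^{-1/2},\quad\alpha=\beta\sqrt K,\quad D=\lceil16\beta^{-2}\log n\rceil,\quad d=n-D.$$
Take $\phi$ from (3.1) with $m=2d$, $J=\lceil3\log_qn\rceil$ and $\delta=n^{-12}$. Then
$$K\le n^{1/5},\quad N\le n^{6/5},\quad 2K\le D\le\frac n2,\quad\alpha\le\frac14,\quad n^3\le q^J\le n^{16/5},\quad\theta\le64n^{-18/5}.$$

Rescaling the argument and the values of $f$ preserves $s$, $L/\mu$ and $\mu R^2/\varepsilon$. We may therefore assume
$$R=12,\qquad\mu=\varepsilon=\frac1{6\sqrt K},\qquad\sigma=\frac s{72\sqrt K}.$$

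Write $x=(y,z)\in\mathbb R^D\times\mathbb R^d$. Let $U$ be a $d\times D$ matrix with independent standard Gaussian entries. Let $v_1,\dots,v_K\in\mathbb R^D$ be a uniformly random orthonormal system, independent of $U$. Define the matrix $M$ and the function $\rho$ by
$$Mx=(\sqrt d\,z-Uy,\ Uy-\sqrt d\,z),\qquad\rho(x)=\max_i(Mx)_i=\|\sqrt d\,z-Uy\|_\infty.$$
The objective $f$ is given by
$$
\begin{aligned}
W(y)&=\max\Big\{\langle w,y\rangle+\frac{1-\|w\|^2}{2n}:\ \|w\|\le1,\ |\langle w,v_i\rangle|\le\beta\text{ for }i\le K\Big\},\\
\omega(x)&=3\alpha W(y)+6\phi(Mx)+\frac2n,\\
h_j(x)&=\langle v_j,y\rangle+(K-j)\,\omega(x),\qquad j=1,\dots,K,\\
F(x)&=\max_{p\in\Delta_K}\Big\{\sum_{j=1}^Kp_jh_j(x)+\frac{1-\|p\|^2}{2n}\Big\},\\
f(x)&=F(x)+\frac\mu2\|x\|^2 .
\end{aligned}
$$
The function $F$ is convex. By (3.2) and the definitions,
$$\omega(x)\ge3\alpha W(y)+6\rho(x)+\frac1n>0,\qquad 0\le F-\max_jh_j\le\frac1{2n}. \tag{4.1}$$

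Let $p(x)$ be the maximizer in the definition of $F$. If $p_i(x)>0$, the optimality conditions give $h_i-p_i/n\ge h_j-p_j/n$ for every $j$. Hence
$$h_j(x)-h_i(x)\ge1/n\quad\Longrightarrow\quad p_i(x)=0. \tag{4.2}$$
By the chain rule, $\nabla f(x)=g(x,p(x),\nabla\phi(Mx))$, where
$$g(x,p,\lambda)=\mu x+\sum_{j=1}^Kp_j\Big[(v_j,0)+(K-j)\big((3\alpha\nabla W(y),0)+6M^\top\lambda\big)\Big]. \tag{4.3}$$

The noise $\xi$ has independent centered Gaussian coordinates. Their variance is $\sigma^2/(8D)$ in the $y$-part and $\sigma^2/(8d)$ in the $z$-part. Thus
$$\mathbb E\exp(\|\xi\|^2/\sigma^2)=\Big(1-\frac1{4D}\Big)^{-D/2}\Big(1-\frac1{4d}\Big)^{-d/2}\le\frac43.$$

**Lemma 2.** *With probability $1-o(1)$, this problem belongs to $\mathcal F(n,L,\mu,R,\sigma)$, its optimal value satisfies $f_*<-\varepsilon$, and $F$ is $O(K\sqrt n)$-Lipschitz.*

*Proof.* Put $y^\circ=-K^{-1/2}\sum_jv_j$ and $x^\circ=(y^\circ,Uy^\circ/\sqrt d)$. By standard Gaussian concentration, $\|U\|\le3\sqrt n$ and $\|Uy^\circ\|^2\le2d$ with probability $1-o(1)$. Assume both inequalities. Then $\|M\|\le5\sqrt n$ and $\|x^\circ\|^2\le3$.

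We have $Mx^\circ=0$, $\phi(0)\le0$ and $W(y^\circ)\le\alpha+1/(2n)$. Therefore
$$\omega(x^\circ)\le3\alpha^2+\frac3n=\frac1{4K^{3/2}}+\frac3n,$$
and
$$f(x^\circ)\le-\frac1{\sqrt K}+\frac1{4\sqrt K}+\frac{4K}n+\frac{3\mu}2\le-\frac1{4\sqrt K}<-\varepsilon.$$
On the other hand, $F(x)\ge K^{-1}\sum_j\langle v_j,y\rangle\ge-\|x\|/\sqrt K$. So $f(x)\ge0$ for $\|x\|\ge12$, and the minimizer lies inside the ball.

Next, $\|\nabla h_j\|=O(K\sqrt n)$, which bounds the Lipschitz constant of $F$. Each $\nabla h_j$ is $O(Kn\delta^{-J-1})$-Lipschitz, and $p$ is an $n$-Lipschitz function of $(h_1,\dots,h_K)$. Hence $\nabla F=\sum_jp_j\nabla h_j$ has Lipschitz constant $O(Kn\delta^{-J-1}+K^3n^2)$. The condition number of $f$ is at most
$$n^2\delta^{-J-1}\le n^{36\log_qn+26}\le n^{42\log_qn},$$
because $\log_qn\ge11/2$. $\square$

## 5. Proof of the main result

The sum of a Gaussian batch is a sufficient statistic. We may therefore assume that the reply at iteration $t$ is
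$$Y_t=\sqrt{r_t}\,\nabla f(x_t)+\xi_t,$$
where the $\xi_t$ are independent copies of $\xi$. The full batch can be generated from $Y_t$ and independent randomness. In the next two lemmas we fix all internal randomness of the method.

Write $x_t=(y_t,z_t)$. Let $\mathcal E$ be the event that there are indices $t_1,\dots,t_{K-1}\le N+1$ with
$$\operatorname{dist}\big(y_{t_j},\operatorname{span}(y_{t_1},\dots,y_{t_{j-1}})\big)>4\rho(x_{t_j}),\qquad j=1,\dots,K-1. \tag{5.1}$$
We first show that success requires $\mathcal E$, and then that $\mathcal E$ is unlikely.

**Lemma 3.** *With probability $1-o(1)$, either $\mathcal E$ occurs or $F(x_t)\ge0$ for all $t\le N+1$.*

*Proof.* Fix $U$ and the noise. Let $\Pi_j$ be the orthogonal projection onto $\{v_1,\dots,v_j\}^\perp$, with $\Pi_0$ the identity. Say that $x$ *passes stage $j$* if
$$-\langle v_j,y\rangle-2\alpha\|\Pi_jy\|>6\rho(x). \tag{5.2}$$
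Let $f^{(j)}$ be defined like $f$, but with only the constraints $i\le j$ in $W$ and only the first $j$ pieces in $F$. Both (5.2) and $f^{(j)}$ depend only on $v_1,\dots,v_j$.

*An auxiliary run.* Start a counter at $j=1$. When the method produces $x_t$, where $t\le N+1$, do the following. While $j<K$ and $x_t$ passes stage $j$, set $t_j=t$ and increase $j$ by one. If now $j=K$, stop. Otherwise, if $t\le N$, reply using $\nabla f^{(j)}$ in place of $\nabla f$.

We claim that with probability $1-o(1)$ this run has two properties.

(i) If the counter equals $j<K$ after $x_t$ is processed, then $|\langle v_i,y_t\rangle|\le\beta\|\Pi_jy_t\|$ for all $i>j$.

(ii) If the counter reaches $j<K$, then $|\langle v_j,y\rangle|\le\alpha\|\Pi_{j-1}y\|$ for all $y\in H_j:=\operatorname{span}(y_{t_1},\dots,y_{t_{j-1}})$.

The event in (i), and the vector $y_t$ on that event, are determined by $v_1,\dots,v_j$. Given these vectors, $v_i$ is uniform on the unit sphere of a space of dimension $D'\ge D/2$. Its inner product with a fixed unit vector exceeds $\beta$ in absolute value with probability at most $2\exp(-D'\beta^2/2)\le2n^{-4}$ [18, Lemma 2.2].

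Similarly, the event in (ii) and the space $H_j$ are determined by $v_1,\dots,v_{j-1}$. Apply the same bound to $v_j$ and an orthonormal basis of $\Pi_{j-1}H_j$, and use $\alpha=\beta\sqrt K$. There are at most $(N+2)K^2$ inequalities in all, so a union bound proves the claim. Assume (i) and (ii) from now on.

*The auxiliary replies are the true replies.* Suppose that the counter equals $j<K$ after $x=(y,z)$ is processed. Let $w$ be the maximizer for the version of $W(y)$ with only the constraints $i\le j$.

The vector $\Pi_jw$ lies in $\operatorname{span}(\Pi_jy)$. Otherwise, projecting it onto this span would preserve feasibility and $\langle w,y\rangle$ while decreasing $\|w\|$. By (i), $w$ then satisfies the constraints $i>j$ too. So the two versions of $W$ have the same value and gradient at $y$.

If $\Pi_jy\ne0$, then by (i) the vector $\Pi_jy/\|\Pi_jy\|$ is feasible in the definition of $W$. Hence $W(y)\ge\|\Pi_jy\|$ in all cases. Since $x$ does not pass stage $j$, (4.1) gives
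$$\langle v_j,y\rangle+\omega(x)\ge\alpha\|\Pi_jy\|+1/n.$$
It follows that $F(x)\ge h_j(x)\ge0$. By (i), it also follows that $h_j(x)-h_i(x)\ge1/n$ for all $i>j$. Now (4.2) gives $\nabla f(x)=\nabla f^{(j)}(x)$.

Thus the true and auxiliary runs produce the same points up to and including the one at which the counter reaches $K$. If it never reaches $K$, all values $F(x_t)$ are nonnegative.

*Reaching $K$ implies $\mathcal E$.* We have $\|\Pi_{j-1}y\|\le|\langle v_j,y\rangle|+\|\Pi_jy\|$. Together with (ii), this gives $|\langle v_j,y\rangle|\le2\alpha\|\Pi_jy\|$ on $H_j$. The left side of (5.2) is therefore nonpositive on $H_j$. It is $\frac32$-Lipschitz in $y$ and exceeds $6\rho(x_{t_j})$ at $y_{t_j}$. This proves (5.1). $\square$

**Lemma 4.** *If $S\le n\sigma^2/(576DK^2)$, then $\mathbb P(\mathcal E)=o(1)$.*

*Proof.* Fix $v_1,\dots,v_K$. We replace the vectors $p$ and $\lambda$ in (4.3) by vectors decoded from short messages.

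*Step 1: encoding $p$.* For a given $x$ and $\tau\in\mathbb R$, let $p_x(\tau)$ be the maximizer in the definition of $F(x)$ when $\phi(Mx)$ is replaced by $\tau$. This curve does not depend on $U$ and is $6K^{3/2}n$-Lipschitz.

Each difference $h_i-h_j$ with $i\ne j$ is affine in $\tau$, with slope at least $6$ in absolute value. By (4.2), the curve is locally constant outside a set of measure at most $K^2/(6n)$. Its length is therefore at most $K^{7/2}\le n^{7/10}$. So we can split $\mathbb R$ into at most $n^4$ intervals, on each of which $p_x$ varies by at most $n^{-3}$.

Let $\hat p$ be the value of $p_x$ at a fixed point of the interval that contains $\rho(x)$. By (3.2),
$$\|\hat p-p(x)\|\le n^{-3}+12K^{3/2}nm^2\delta\le2n^{-3}.$$

*Step 2: the modified experiment.* Suppose that $U$ is truncated Gaussian given all messages and replies before iteration $t$. Apply Theorem 1 to this distribution and the affine map $U\mapsto Mx_t$, with $k=dD\le n^2$. Append to the message the number of the interval from Step 1 that contains $\rho(x_t)$. Decode $\hat\lambda_t$ and $\hat p_t$, and give the method the reply
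$$Y_t=\sqrt{r_t}\,\hat g_t+\xi_t,\qquad\hat g_t=g(x_t,\hat p_t,\hat\lambda_t).$$

On each level set of the first part of the message, $\rho(x_t)$ is affine in $U$. So the whole message has convex level sets. Given the message, $\hat g_t$ is affine in $U$. Hence $U$ is again truncated Gaussian after the reply, and the construction continues.

Denote probability in this experiment by $\widehat{\mathbb P}$. The number of possible messages per iteration is at most
$$m^{q(J+1)}n^4\le\exp(5q\log^2n). \tag{5.3}$$
If a history is consistent only with a null set of matrices, use a fixed message and fixed $\hat p_t\in\Delta_K$, $\hat\lambda_t\in\Delta_m$. With this convention, $\hat g_t$ is a well-defined function of $U,Y_1,\dots,Y_{t-1}$.

*Step 3: comparison with the true experiment.* Suppose that $\|U\|\le3\sqrt n$ and that the decoding in Theorem 1 is accurate. Then (4.3) gives
$$\|\hat g_t-\nabla f(x_t)\|\le O(K\sqrt n)\big(\|\hat p_t-p(x_t)\|_1+\sqrt m\,q^{-J}\big)=O(Kn^{-2})\le n^{-3/2}.$$
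Let $\mathcal B$ be the event that $\|\hat g_t-\nabla f(x_t)\|>n^{-3/2}$ for some $t$. By Theorem 1,
$$\widehat{\mathbb P}(\mathcal B)\le o(1)+N(J+1)n^2\theta=o(1).$$

Consider an intermediate experiment. It uses $\nabla f(x_t)$ in the reply when this vector is within $n^{-3/2}$ of $\hat g_t$, and uses $\hat g_t$ otherwise. Unless $\mathcal B$ occurs, its run coincides with the true run with the same $U$ and noise.

Every coordinate of the noise has variance at least $\sigma^2/(8n)$. By the chain rule, the Kullback–Leibler divergence between the laws of $(U,Y_1,\dots,Y_N)$ in the intermediate and modified experiments is at most
$$\frac12\,S\,n^{-3}\,\frac{8n}{\sigma^2}\le\frac1n.$$
Pinsker's inequality now gives
$$\mathbb P(\mathcal E)\le\widehat{\mathbb P}(\mathcal E\cup\mathcal B)+n^{-1/2}\le\widehat{\mathbb P}(\mathcal E)+o(1). \tag{5.4}$$

*Step 4: counting messages.* For a fixed sequence $\mathbf i$ of $N$ messages, let $\mathbb P_{\mathbf i}$ describe the experiment in which these messages are decoded regardless of $U$. Whenever the modified experiment produces $\mathbf i$, the two runs with the same $U$ and noise coincide. Therefore
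$$\widehat{\mathbb P}(\mathcal E)\le\sum_{\mathbf i}\mathbb P_{\mathbf i}(\mathcal E).$$

Under $\mathbb P_{\mathbf i}$, the quantities $x_t,r_t,\hat p_t,\hat\lambda_t$ are functions of the previous replies. By (4.3), $\hat g_t$ equals a known vector plus $(U^\top a_t,0)$, where $a_t\in\mathbb R^d$ is known and $\|a_t\|\le6K$. Given all replies, the columns of $U$ are therefore independent Gaussian vectors with a common covariance $\Gamma$, where
$$\Gamma^{-1}=\mathrm{Id}+\frac{8D}{\sigma^2}\sum_tr_ta_ta_t^\top,\qquad\operatorname{tr}\Gamma^{-1}\le d+\frac{288DK^2S}{\sigma^2}\le2d.$$
By the arithmetic–geometric mean inequality, $\det\Gamma^{-1}\le2^d$.

Condition on the replies, which fixes all the points $x_t$. Fix $t_1,\dots,t_{K-1}$, and let $\gamma_j$ be the distance in (5.1). We may assume that every $\gamma_j$ is positive. Given $Uy_{t_1},\dots,Uy_{t_{j-1}}$, the vector $Uy_{t_j}$ is Gaussian with covariance $\gamma_j^2\Gamma$. Its density is at most $(\pi\gamma_j^2)^{-d/2}$.

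Condition (5.1) confines this vector to a fixed cube of side $\gamma_j/2$, which has conditional probability at most $(2\sqrt\pi)^{-d}$. Multiplying over $j$ and summing over the indices gives
$$\mathbb P_{\mathbf i}(\mathcal E)\le\big((N+1)(2\sqrt\pi)^{-d}\big)^{K-1}\le e^{-d(K-1)}\le e^{-nK/4}.$$
By (5.3) and the choice of $K$,
$$\widehat{\mathbb P}(\mathcal E)\le\exp\big(5nqA\log^2n-6nqA\log^2n\big)=o(1).$$
Together with (5.4), this proves the lemma. $\square$

We can now prove the main result.

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $q\ge2$ be an integer, let $A\ge1$, and assume (2.2). If an $(N,S)$-method with $N\le An$ solves $\mathcal F(n,L,\mu,R,\sigma)$, then*
$$S\ge\frac{c\,n}{(qA)^{11/2}\log^{12}n}\cdot\frac{\sigma^2R^2}{\varepsilon^2}.$$

*Proof.* Run the method on the random problem of Section 4. By Lemma 2, with probability at least $1/2-o(1)$ it produces a point with
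$$F(x_t)\le f(x_t)\le f_*+\varepsilon<0.$$
By Lemma 3, $\mathbb P(\mathcal E)\ge1/2-o(1)$. For large $n$, Lemma 4 then forces
$$S>\frac{n\sigma^2}{576DK^2}=\frac{ns^2}{576\cdot72^2\,DK^3}.$$
It remains to substitute $D=O(K^{5/2}\log n)$ and $K=O(qA\log^2n)$. $\square$

**Corollary 1.** *Let $n$ be sufficiently large, $\mu=144\varepsilon/R^2$, $L/\mu\ge n^{42\log_2n}$ and $1\le s\le n^{13/22}$. Suppose an algorithm requests at most $S$ stochastic gradients, at arbitrary adaptively chosen points. Suppose that on every problem of $\mathcal F(n,L,\mu,R,\sigma)$ it returns an $\varepsilon$-optimal point with probability at least $1/2$. Then*
$$S=\Omega\big(ns^{4/13}/\log^{12}n\big).$$
*The same bound holds if smoothness and strong convexity are replaced by the assumption that $f$ is convex, differentiable and $(n\varepsilon/R)$-Lipschitz on $\mathbb R^n$.*

*Proof.* The algorithm is an $(S,S)$-method. Take $q=2$ and consider three cases.

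- If $S<n$, Theorem 2 with $A=1$ gives $S=\Omega(ns^2/\log^{12}n)$.
- If $n\le S\le n^{13/11}/2$, Theorem 2 with $A=S/n$ gives $A^{13/2}=\Omega(s^2/\log^{12}n)$.
- If $S>n^{13/11}/2$, then $S>ns^{4/13}/2$.

Each case gives the stated bound.

For the second statement, replace $\frac\mu2\|x\|^2$ in Section 4 by $12\mu\|x\|-72\mu$ for $\|x\|>12$. The objective remains convex and differentiable, keeps its minimizer and optimal value, and is still at least $F$. By Lemma 2, its Lipschitz constant is $O(K\sqrt n)\le n\varepsilon/R$. The change in the gradient is known to the algorithm, so its replies can be computed from those for $f$. Hence Lemmas 3 and 4, and the proof of Theorem 2, apply unchanged. $\square$

Our noise satisfies $\mathbb E\|\xi\|^2\le\sigma^2$. The second statement with $s^2=n$ therefore gives a negative answer to Open Problem 1 of [5].

## 6. Conclusion

Among methods with $n\operatorname{polylog}n$ iterations and one query point per iteration, the batch size in [4] is optimal up to logarithms. Smoothness and strong convexity do not change this if the condition number may be as large as $n^{42\log_2n}$. The result is asymptotic in $n$, and we have not optimized the constants.

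Two features of the model are essential. First, the noise in our example is anisotropic: half of its variance lies in $D\ll n$ coordinates. For isotropic noise a smaller batch suffices [5]. Second, each realization of $\xi$ is used at only one point, as in the online approach of [4]. Using it at two points would cancel additive noise from gradient differences. The theorem also does not cover methods that use function values to choose their queries.

Two quantitative questions remain open. We do not know the smallest batch size for condition numbers between $n^2$ and $n^{42\log_2n}$. In particular, we do not know whether a saving of $n^{\Omega(1/a)}$ is attainable at condition number $n^a$. We also do not know the best exponent that can replace $4/13$ in Corollary 1.
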